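# Optimal-Size Online Sparsification of Bipartite-Like Clusters in Nearly-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A bipartite-like cluster is a pair of vertex sets most of whose incident edges run between the two sets. Das, De and Sun showed that $k$ such clusters survive in a subgraph with $O(n\log^3 n/\gamma)$ edges that is sampled online with a degree oracle. Here $\gamma$ is the $(k+1)$-st eigenvalue of the normalised signless Laplacian. We reduce the number of edges to $O(n\log(2/\gamma)/\varepsilon^2)$, while preserving every bipartiteness ratio and every eigenvalue up to relative error $\varepsilon$ and additive error $\varepsilon\gamma$. We prove that this size is optimal for online algorithms. Our algorithm runs in nearly-linear time for every fixed $\varepsilon$, handles directed graphs, and works against an adaptive adversary. Without a degree oracle, it gives an online spectral sparsifier with the optimal $O(n\log n/\varepsilon^2)$ edges. Previous online algorithms needed at least quadratic time to reach either size.

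## 1 Introduction

In trade and migration networks, the interesting structure often consists of two groups of vertices that interact mainly with each other. Local algorithms can find such bipartite-like clusters [MS21], but they slow down on dense graphs. Das, De and Sun [DDS25] therefore proposed to sparsify the graph online, as its edges are discovered. We determine how many edges an online algorithm must keep to preserve all such clusters, and attain this number in nearly-linear time.

**Our Results.** Let $G=(V,E,w)$ be an undirected graph with $n$ vertices, $m$ edges and no isolated vertex. For disjoint $A,B\subseteq V$, not both empty, let
$$\overline\phi_G(A,B)=\frac{2w_G(A,B)}{\mathrm{vol}_G(A\cup B)},\qquad \beta_G(A,B)=1-\overline\phi_G(A,B).$$
The number $\beta_G(A,B)$ is the *bipartiteness ratio*. The $k$-way dual Cheeger constant $\bar\rho_G(k)$ is the maximum of $\min_i\overline\phi_G(A_i,B_i)$ over $k$ mutually disjoint pairs. We write $\mathcal J_G=I+D_G^{-1/2}A_GD_G^{-1/2}$ and list its eigenvalues in increasing order.

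The main theorem of [DDS25] assumes that $k$ is constant and $\bar\rho_G(k)\ge1/\log n$. It keeps $O(n\log^3n/\lambda_{k+1}(\mathcal J_G))$ edges, and its output $G^*$ satisfies $\bar\rho_{G^*}(k)=\Omega(\bar\rho_G(k))$ and $\lambda_{k+1}(\mathcal J_{G^*})=\Theta(\lambda_{k+1}(\mathcal J_G))$.

For us, *online* means that each edge is either discarded or kept with its final weight before the next edge arrives. The next edge may depend on all earlier random choices. A *degree oracle* gives the final weighted degrees. For $\gamma\in[0,1]$, put
$$\Lambda(\gamma)=\min\{\log(2/\gamma),\ \log n\}.$$

**Theorem 1 (Undirected graphs).** *Let $\varepsilon\in(0,1/2]$ and $\gamma\in[0,1]$. There is an online algorithm with a degree oracle that, with high probability, runs in time $m(\log n)^{O(\log(1/\varepsilon))}$ and outputs a reweighted subgraph $G^*$ with $O(n\Lambda(\gamma)/\varepsilon^2)$ edges such that:*

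1. *every degree is preserved within a factor $1\pm\varepsilon$;*
2. *$|\beta_{G^*}(A,B)-\beta_G(A,B)|\le\varepsilon(\beta_G(A,B)+\gamma)$ for every pair $(A,B)$, and hence $|\bar\rho_{G^*}(k)-\bar\rho_G(k)|\le\varepsilon(1-\bar\rho_G(k)+\gamma)$ for every $k$;*
3. *$|\lambda_i(\mathcal J_{G^*})-\lambda_i(\mathcal J_G)|\le\varepsilon(\lambda_i(\mathcal J_G)+\gamma)$ for every $i$.*

*For $\gamma=0$ no oracle is needed.*

For a digraph, $w_G(A,B)$ counts the edges from $A$ to $B$, and the denominator of $\overline\phi_G$ is $\mathrm{vol}_{\rm out}(A)+\mathrm{vol}_{\rm in}(B)$, assumed positive. This defines $\beta_G$ and $\bar\rho_G(k)$ as before. The directed theorem of [DDS25] assumes $\bar\rho_G(k)=1-o(1/k)$. We need no such assumption.

**Theorem 2 (Directed graphs).** *Theorem 1 holds for digraphs with the same size and running time. Item 1 then refers to in- and out-degrees, and item 3 to the normalised Laplacian of the semi-double cover.*

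**Theorem 3 (Lower bound).** *Let $\varepsilon\le10^{-3}$, and let $n\ge\varepsilon^{-2}\log_2n$ be even. Suppose an online algorithm with a degree oracle achieves items 1 and 2 with probability at least $2/3$ on every input. Then it keeps $\Omega(n\Lambda(\gamma)/\varepsilon^2)$ edges in expectation on some fixed stream. This holds for both undirected and directed graphs.*

To compare with [DDS25], take $\gamma=\min\{1,\lambda_{k+1}(\mathcal J_G)\}$ and a small constant $\varepsilon$. When $\bar\rho_G(k)=\Omega(1)$, both of their conclusions follow. The factor $\log^3n$ disappears, and $1/\gamma$ becomes $\log(2/\gamma)$. In particular, a constant eigengap gives $O(n)$ edges. Remark 9 covers the remaining range $1/\log n\le\bar\rho_G(k)=o(1)$ with $O(n\log n\log\log n)$ edges.

The following table compares online algorithms for fixed $\varepsilon$.

| Algorithm | Edges, $\gamma>0$ | Edges, $\gamma=0$ | Time |
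|---|---|---|---|
| Degree sampling [DDS25] | $O(n\log^3n/\gamma)$ | not covered | nearly linear |
| Fast spectral sparsifiers [ADKKP16, GKPZZ26] | $n\,\mathrm{polylog}\,n$ | $n\,\mathrm{polylog}\,n$ | nearly linear |
| Online BSS [CMP16] | $O(n\log(2/\gamma))$ | $O(n\log n)$ | $\Omega(n^2)$ |
| This paper | $O(n\log(2/\gamma))$ | $O(n\log n)$ | nearly linear |

The proof has three new ingredients. First, the barrier used in optimal sparsification can be replaced by a polynomial of degree $O(\log\log n)$. Second, the resulting sampling probability can be interpolated from effective resistances in a few mixtures of the input and the output. Third, the resistances of almost all arriving edges can be computed and certified in polylogarithmic amortised time.

Our time bound is nearly linear only for fixed $\varepsilon$, and its logarithmic exponent is large. We make no claim of practical speed and report no experiments.

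**Related Work.** Trevisan [Tre09] and Liu [Liu15] related bipartite-like clusters to the spectrum of $\mathcal J_G$. The algorithm of [DDS25] adapts the degree sampling of Sun and Zanetti [SZ19], which preserves $k$ low-conductance clusters with $O(n\log n/\lambda_{k+1})$ edges. We use the semi-double cover as in [MS21, DDS25].

Offline, spectral sparsifiers with $O(n/\varepsilon^2)$ edges exist [BSS12] and can be found in nearly-linear time [LS17]. The work closest to ours is that of Cohen, Musco and Pachocki [CMP16]. They made the randomised barrier method of [LS15] online and proved its size optimal for row sampling. We borrow their determinant argument and their idea of geometrically growing weights for the lower bound. Goranci et al. [GKPZZ26] proved that online leverage-score sampling keeps $O(n\log^2n/\varepsilon^2)$ edges against an adaptive adversary. Their nearly-linear-time implementation keeps $\widetilde O(n/\varepsilon^2)$ edges.

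Our resistance algorithm uses spanner bundles [KX16, ADKKP16] and a variant of flow diffusion [FWY20]. Its bound on flow length is in the spirit of the localisation theorem of [SRS18]. A recent preprint [IER26] maintains all-pairs resistances under insertions in almost-linear time. We do not use it, since we need polylogarithmic overhead, and only for the arriving edges.

## 2 Preliminaries

Parallel edges are allowed, and arithmetic has unit cost. We assume $m\le n^{O(1)}$ and, after scaling, weights in $[1,n^{O(1)}]$, with these bounds known. The assumption on weights is unnecessary when $\gamma\ge1/\mathrm{polylog}\,n$ (Case 1 in Section 3). High probability means $1-n^{-c}$ for any fixed $c$.

**Matrices and resistances.** The $t$-th edge is $e_t=\{u_t,v_t\}$, with weight $w_t$. Put $b_t=\mathbf 1_{u_t}-\mathbf 1_{v_t}$ and $a_t=\sqrt{w_t}\,b_t$. The graph $G_t$ of the first $t$ edges has Laplacian $L_t=\sum_{i\le t}a_ia_i^\top$. The output at that time has Laplacian $L_t^*$. Define
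$$R_t=b_t^\top L_t^+b_t,\qquad R_t^\lambda=b_t^\top(L_t+\lambda I)^{-1}b_t .$$
By the matrix determinant lemma, inserting $e_t$ multiplies $\det(L+\lambda I)$ by $1/(1-w_tR_t^\lambda)$. If $e_t$ is not a bridge of $G_t$, it multiplies the product of the nonzero eigenvalues of $L$ by $1/(1-w_tR_t)$. The weighted count of maximal spanning forests then grows by the same factor.

**Semi-double cover.** The semi-double cover of a digraph has two vertices $v_1,v_2$ for each vertex $v$. It has an undirected edge $\{u_1,v_2\}$, of the same weight, for each edge $(u,v)$.

**Bundles.** We use the following data structure.

**Lemma 4 ([FNP23, Theorem 1.1]).** *For an unweighted $n$-vertex graph undergoing $m$ edge insertions, there is a deterministic distance oracle with polylogarithmic stretch, total update time $\widetilde O(m+n)$ and query time $O(\log\log n)$.*

An *$h$-bundle* on $n'\le n$ vertices consists of $h$ initially empty unweighted graphs, each with such an oracle. Let $\alpha=\mathrm{polylog}\,n$ be $2\log_2n+2$ times the stretch. An offered edge is *accepted* into the first graph in which the estimated distance between its endpoints exceeds $\alpha$. If there is no such graph, it is *rejected*.

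Each of the $h$ graphs has girth greater than $2\log_2n+2$, and hence at most $2n'$ edges. So a bundle accepts at most $2hn'$ edges. The endpoints of a rejected edge are joined in the bundle by $h$ edge-disjoint paths of length at most $\alpha$.

## 3 Proof of Theorem 1

Both upper bounds follow from a statement about Laplacians.

**Theorem 5 (Laplacian form of Theorem 1).** *Let $\varepsilon\in(0,1/2]$ and $\gamma\in[0,1]$. If $\gamma>0$, suppose we are given a positive diagonal matrix $D$ whose entries are at least the final degrees. There is an online algorithm that, with high probability, runs in time $(m+n)(\log n)^{O(\log(1/\varepsilon))}$, keeps $O(n\Lambda(\gamma)/\varepsilon^2)$ edges, and satisfies*
$$|x^\top(L_t^*-L_t)x|\le\varepsilon\,x^\top(L_t+\gamma D)x\qquad\text{for all $t$ and $x$.}$$

It suffices to achieve error $O(\varepsilon)$, so we assume $\varepsilon\le1/121$. We also assume $\varepsilon\ge n^{-O(1)}$, since otherwise we may keep every edge.

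**Algorithm.** Fix a matrix $K_0\succ0$ and a failure probability $\delta=n^{-c}$. Choose an even $Q=\Theta(\log n)$ with $Q\ge2\log_2(m/\delta)$. Put $q=\lceil\log_4Q\rceil$ and $\eta=\varepsilon/8$, and define
$$K_t=K_0+L_t,\quad E_t=L_t^*-L_t,\quad z_t=K_t^{-1/2}a_t,\quad N_t=\eta^{-1}K_t^{-1/2}E_{t-1}K_t^{-1/2}.$$
The *leverage* and the *score* of $e_t$ are
$$\ell_t=\|z_t\|^2<1,\qquad s_t=\sum_{j=0}^{q}z_t^\top N_t^{2j}z_t\ \ge\ \ell_t .$$
The algorithm chooses a probability $p_t$ and tosses a fresh coin $\xi_t\in\{0,1\}$ with mean $p_t$. It gives $e_t$ the weight $\xi_tw_t/p_t$.

**Lemma 6 (Sampling).** *Suppose $p_t\ge\min\{1,6s_t/\eta^2\}$ for all $t$. Then, with probability at least $1-3\delta$:*

1. *$-\varepsilon K_t\preceq E_t\preceq\varepsilon K_t$ for all $t$;*
2. *$\sum_ts_t\le4\sum_t\ell_t+24\ln(1/\delta)$;*
3. *at most $2\sum_tp_t+\ln(1/\delta)$ edges are kept.*

The proof is in Appendix A. We need to verify the hypothesis only until item 1 or a subroutine first fails, because the analysis may set $p_t=1$ from then on. Until that time $\|N_t\|\le8$, and so
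$$s_t\le2\cdot64^q\,\ell_t=\ell_t\,\mathrm{polylog}\,n. \tag{3.1}$$

To compute the score, consider
$$g_t(\theta)=a_t^\top(K_0+L_t^\theta)^{-1}a_t,\qquad L_t^\theta=L_t+\theta E_{t-1}.$$
For $\theta\in[0,1/4]$, the matrix $L_t^\theta$ is the Laplacian of a graph with positive weights. Put $T=8q+2$ and $\theta_i=i/(4T)$ for $0\le i\le T$.

**Lemma 7 (Interpolation).** *Suppose $\|N_t\|\le8$. From $(1\pm\varepsilon^T/2)$-approximations of $g_t(\theta_0),\dots,g_t(\theta_T)$, one can compute $\hat s_t\in[s_t/2,3s_t/2]$ in time $\mathrm{poly}(T)$.*

*Proof.* For $y\in[0,1]$,
$$g_t(y/4)=\sum_{j\ge0}(-\eta y/4)^j\,z_t^\top N_t^jz_t ,$$
and the $j$-th term has absolute value at most $(\varepsilon/4)^j\ell_t$. Thus the given values are within $2\varepsilon^T\ell_t$ of the degree-$T$ truncation at the points $y=i/T$.

The coefficients of the $i$-th Lagrange polynomial for these points have absolute sum at most $(2T)^T/(i!(T-i)!)$. These bounds sum to $(4T)^T/T!\le11^T$. Interpolation therefore recovers the coefficients with total error at most $2(11\varepsilon)^T\ell_t$.

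The score is a combination of these coefficients with multipliers at most $(4/\eta)^{2q}\le\varepsilon^{-4q}$. Since $11\varepsilon\le\sqrt\varepsilon$, its error is at most $2\varepsilon\ell_t\le s_t/2$. ∎

We set $p_t=\min\{1,12\hat s_t/\eta^2\}$ when the estimates are available, and $p_t=1$ otherwise. By Lemma 6, the number of kept edges is
$$O\Big(\varepsilon^{-2}\big(\textstyle\sum_t\ell_t+\log n\big)+\#\{t:\text{no estimate is available}\}\Big). \tag{3.2}$$
The required precision is $\varepsilon^T=(\log n)^{-O(\log(1/\varepsilon))}$. For small $\gamma$, the estimates come from the next lemma, which is proved in Appendix B.

**Lemma 8 (Resistances of arriving edges).** *Let $P\ge2$ and $\nu\in(0,1)$. Consider streams on $n$ vertices with weights in $[1,P]$ and at most $P$ edges at each vertex. There is an algorithm that, when $e_t$ arrives, either returns a $(1\pm\nu)$-approximation of $R_t$ or abstains. It abstains at most $\nu n$ times and takes total time $n\,\mathrm{poly}(P,\log n,1/\nu)$. With high probability over its initialisation, this holds for all streams simultaneously.*

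**Proof of Theorem 5.** Let $P=\lceil(\log n)^C/\varepsilon^2\rceil$, where $C$ is any sufficiently large constant.

***Case 1: $\gamma\ge1/P$.*** Take $K_0=\gamma D$. Since $K_m\preceq3D$, the determinant lemma gives
$$\sum_t\ell_t\le\ln\frac{\det K_m}{\det K_0}\le n\ln(3/\gamma).$$

The diagonal of $L_t^\theta$ is at most $2D$, so $I-(2D)^{-1}L_t^\theta$ is a transition matrix. Run this walk, stopping before each step with probability $\gamma/(2+\gamma)$. Let $W_{uy}$ be the probability that the walk from $u$ stops at $y$. Summing the geometric series gives $(L_t^\theta+\gamma D)^{-1}=\gamma^{-1}WD^{-1}$.

If walks from $u_t$ and $v_t$ stop at $y$ and $y'$, then
$$\gamma^{-1}w_t\big((D^{-1}b_t)_y-(D^{-1}b_t)_{y'}\big)$$
has mean $g_t(\theta)$. Its absolute value is at most $\gamma^{-1}a_t^\top D^{-1}a_t\le5g_t(\theta)/\gamma$. By Hoeffding's inequality, $O(\gamma^{-2}\varepsilon^{-2T}\log n)$ fresh samples suffice for Lemma 7. Each walk has expected length $O(1/\gamma)$, and a step takes $O(\log n)$ time. This gives the running time, and (3.2) gives the size.

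***Case 2: $\gamma<1/P$.*** If $\gamma\le1/n$, replace $\gamma$ by $0$.

In this case we apply Lemma 6 with $K_0=\lambda_0I$ for a sufficiently small $\lambda_0>0$, which appears only in the analysis. The nonzero eigenvalues of $L_t^\theta$ are bounded below by an inverse polynomial. Its kernel is $\ker L_t$, on which both $E_t$ and $a_t^\top$ vanish. Hence Lemma 6 gives relative error $2\varepsilon$ with respect to $L_t$. Moreover, $g_t(\theta)/w_t$ is arbitrarily close to the resistance of $e_t$ in $L_t^\theta$.

Every arriving edge passes immediately through four steps.

*Step 1: a coarse sparsifier.* We use the halving scheme of [KX16, ADKKP16]. Level $i$ receives the edges of weight in $[2^i,2^{i+1})$ and offers them to its own $h$-bundle. Accepted edges enter a graph $G'$. A rejected edge is discarded with probability $1/2$, and otherwise goes to level $i+1$ with doubled weight.

A rejected edge has leverage at most $2\alpha/h$ in the input of its level. By (3.1), some $h=\varepsilon^{-2}\mathrm{polylog}\,n$ lets us apply Lemma 6 at each level with accuracy $\varepsilon/\log^2n$. Composing the guarantees of the first $O(\log n)$ levels gives relative error $O(\varepsilon)$. The total weight therefore stays polynomial, so no further level is reached. Thus $G'$ is a $(1\pm O(\varepsilon))$ spectral approximation at all times, and it has at most $nP$ edges.

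*Step 2: grounding light endpoints.* Skip this step if $\gamma=0$. Call the $j$-th edge of $G'$ at $v$ *light at $v$* if its weight is at most $\varepsilon^2\gamma D_{vv}/(Pj)^2$. Replace every light endpoint by a single new vertex $o$, and discard edges that are light at both ends. The edges that are finally kept get their original endpoints back.

Step 4 will multiply weights by at most $P^2$. So the light edges at $v$ have total weight at most $2\varepsilon^2\gamma D_{vv}$, both in $G'$ and in the output. Given $x$, set $x_o=0$ and write $x_u-x_v=y+y'$, where $y$ is the difference across the modified edge. Then
$$|(y+y')^2-y^2|\le\varepsilon y^2+2y'^2/\varepsilon .$$
In either graph, the original and modified quadratic forms thus differ by at most $\varepsilon$ times the modified form plus $8\varepsilon\gamma\,x^\top Dx$. It therefore suffices to sparsify the modified graph with relative error $O(\varepsilon)$.

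*Step 3: splitting vertices.* An edge of weight in $[P^i,P^{i+1})$ has *class* $i$, and we divide its weight by $P^i$. Each vertex uses separate copies for different classes, and starts a new copy once the current one has $P$ edges. Call the result $\hat G$. Giving the class-$i$ copies of $v$ the value $P^{i/2}x_v$ preserves every edge's term in the quadratic form. Hence it suffices to sparsify $\hat G$.

If $v$ meets $c_v$ classes, then $\hat G$ has at most $2n+\sum_vc_v$ vertices. We always have $c_v\log P=O(\log n)$, including for $v=o$. If $\gamma>0$ and $v\ne o$ has $j_v$ edges in $G'$, its non-light weights lie between $\varepsilon^2\gamma D_{vv}/(Pj_v)^2$ and $2D_{vv}$. Since $\varepsilon^{-2}\le P<1/\gamma$, this gives $c_v\log P=O(\log((1+j_v)/\gamma))$. By concavity and $\sum_vj_v\le2nP$, the number of vertices has an a priori bound $\hat n\ge n$ with
$$\hat n\log P=O(n\Lambda(\gamma)). \tag{3.3}$$

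*Step 4: sampling by scores.* Run the sampling algorithm on $\hat G$. Its weighted degrees are at most $P^2$. Hence $\ell_t\ge1/(2P^2)$ and $p_t\ge1/P^2$, as Step 2 required.

Fewer than $\hat n$ edges are bridges on arrival. The weighted count of maximal spanning forests never decreases and ends at most $P^{2\hat n}$. Therefore
$$\sum_t\ell_t\le\sum_tw_tR_t\le\hat n+2\hat n\ln P. \tag{3.4}$$

For each $\theta=\theta_i$, run a copy of Lemma 8 with $\nu=\varepsilon^T/4$. When $e_t$ arrives, insert it with weight $w_t/2$. If its resistance is now $R'$, then its resistance in $L_t^\theta$ is $(1/R'+w_t/2)^{-1}$. This gives the estimate needed by Lemma 7. After the coin toss, insert a parallel edge of weight $w_t(1/2-\theta+\theta\xi_t/p_t)$, so that the stored graph has Laplacian $L_t+\theta E_t$.

After all weights are multiplied by $4$, these streams satisfy the hypotheses of Lemma 8 with parameter $4P^3$. There are at most $(T+1)\nu\hat n\le\hat n$ abstentions in total. The size bound follows from (3.2)–(3.4). The running time is $\widetilde O((m+n)/\varepsilon^2)+\hat n\,\mathrm{poly}(P,\varepsilon^{-T})$, as claimed. ∎

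**Proof of Theorem 1.** Orient each arriving edge arbitrarily. Apply Theorem 5 to the semi-double cover, with accuracy $\varepsilon'=\varepsilon/20$ and with $D_{v_1v_1}=D_{v_2v_2}=d_G(v)$. Give each edge of $G$ the output weight of its image.

Define the *defect* of a pair as
$$\mathrm{def}_G(A,B)=\mathrm{vol}_G(A\cup B)-2w_G(A,B).$$
It is the sum of the cut values of $A_1\cup B_2$ and $B_1\cup A_2$ in the cover. Hence
$$|\mathrm{def}_{G^*}(A,B)-\mathrm{def}_G(A,B)|\le\varepsilon'\big(\mathrm{def}_G(A,B)+2\gamma\,\mathrm{vol}_G(A\cup B)\big).$$
Taking $A=\{v\}$ and $B=\emptyset$ shows that degrees change by a factor $1\pm3\varepsilon'$. Dividing by volumes gives item 2.

For item 3, test the cover with the vector equal to $x_v$ at $v_1$ and $-x_v$ at $v_2$. The form $F(x)=\sum_{\{u,v\}}w(u,v)(x_u+x_v)^2$ changes by at most $\varepsilon'(F(x)+2\gamma x^\top D_Gx)$. The eigenvalues of $\mathcal J_G$ are the min–max values of $F(x)/x^\top D_Gx$, so the Courant–Fischer theorem finishes the proof. ∎

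**Remark 9 (Small $\bar\rho_G(k)$).** Fix a graph $G$ and a constant $k$ with $1/\log n\le\bar\rho_G(k)\le1/2$. Liu's inequality $1-\bar\rho_G(k)=O(k^3\sqrt{\lambda_k(\mathcal J_G)})$ [Liu15] gives $\lambda_{k+1}(\mathcal J_G)=\Omega(1)$. So Case 1 applies with constant $\gamma$ and $\varepsilon$.

Raise $p_t$ to at least $\min\{1,\sigma w_t/d_G(u_t)\}$. Lemma 6 permits this, and it costs $O(\sigma n)$ edges. For a fixed pair $(A,B)$, the random terms of $w_{G^*}(A,B)$ have conditional second moments summing to at most $w_G(A,B)\mathrm{vol}_G(A\cup B)/\sigma$. The exponential moment bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
$$\Pr\big[w_{G^*}(A,B)\le w_G(A,B)/2\big]\le\exp\big(-\sigma\overline\phi_G(A,B)/16\big).$$
Apply this to the $k$ optimal pairs with $\sigma=\Theta(\log n\log\log n)$. Both conclusions of [DDS25] then hold with $O(n\log n\log\log n)$ edges. The failure probability is $O(1/\log n)$, as in their proof.

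## 4 Proof of Theorem 2

Apply Theorem 5 with accuracy $\varepsilon'=\varepsilon/20$ to the semi-double cover, ignoring its isolated vertices. Let $D$ be its degree matrix, whose entries are the out- and in-degrees of $G$. Testing with coordinate vectors shows that these degrees change by a factor $1\pm2\varepsilon'$.

The set $A_1\cup B_2$ has volume $\mathrm{vol}_{\rm out}(A)+\mathrm{vol}_{\rm in}(B)$, and its cut value is $\beta_G(A,B)$ times this volume. Testing with its indicator vector and dividing by the volumes gives item 2. Item 3 follows from the Courant–Fischer theorem applied to $x^\top Lx/x^\top Dx$. ∎

## 5 Proof of Theorem 3

Put
$$N=n/2,\qquad d=\lfloor(1000\varepsilon)^{-2}\rfloor,\qquad r=\max\{1,\lfloor\log_2\min\{1/\gamma,n\}\rfloor\},$$
so that $2rd<N$. For $1\le j\le r$, let $\omega_j=2^{j-r-1}\ge\gamma/2$.

The vertices are $x_i,y_i$ for $i\in\mathbb Z_N$. *Phase* $j$ consists of the edges $x_iy_{i+s}$ with $(j-1)d<s\le jd$, each of weight $\omega_j/d$. *Stream* $j$ presents phases $1,\dots,j$, followed by the matching edges $x_iy_i$ with weight $1-\sum_{l\le j}\omega_l$. All final degrees equal $1$, so the oracle does not distinguish the streams. For digraphs, direct every edge from its $x$-end to its $y$-end.

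Suppose the algorithm succeeds on stream $j$. We show that it keeps at least half of phase $j$.

Distinct phase edges correspond to distinct unordered pairs of indices. Let $\Delta$ be the symmetric matrix on $\mathbb Z_N$ that records their output weights minus their input weights. For $S\subseteq\mathbb Z_N$, the defect of $(\{x_i\}_{i\in S},\{y_i\}_{i\in S})$ is the weight of the phase edges with exactly one index in $S$. In the input this is at most $2N\omega_j$.

Items 1 and 2 imply that a defect changes by at most $3\varepsilon(\mathrm{def}+\gamma\,\mathrm{vol})$. Hence $|\Delta(S,\bar S)|\le18\varepsilon N\omega_j$. Applying this to disjoint sets $S,S'$ and to their union gives
$$|\Delta(S,S')|\le27\varepsilon N\omega_j. \tag{5.1}$$

Assume that at least $Nd/2$ edges of phase $j$ are discarded. Some bipartition $(U,U')$ of $\mathbb Z_N$ separates at least $Nd/4$ of them. Let $k_i\le2d$ count the separated ones at $i\in U$. For uniformly random signs $\sigma_l$, Khintchine's inequality gives
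$$\mathbf E\sum_{i\in U}\Big|\sum_{l\in U'}\Delta_{il}\sigma_l\Big|\ \ge\ \frac{\omega_j}{\sqrt2\,d}\sum_{i\in U}\sqrt{k_i}\ \ge\ \frac{N\omega_j}{8\sqrt d}\ \ge\ 125\varepsilon N\omega_j .$$
For fixed signs, the sum inside the expectation is a signed sum of four terms of the form $\Delta(S,S')$. By (5.1) it is at most $108\varepsilon N\omega_j$, a contradiction.

Streams $j$ and $r$ agree up to the end of phase $j$. So on stream $r$ the algorithm keeps at least $\frac23\cdot\frac{Nd}2$ edges of every phase in expectation. The total is $\Omega(Ndr)=\Omega(n\Lambda(\gamma)/\varepsilon^2)$. ∎

## Appendix A: Details for Section 3, the Sampling Lemma

**Proof of Lemma 6.** Put $M_t=\eta^{-1}K_t^{-1/2}E_tK_t^{-1/2}$. Fix $t$, condition on everything before the coin $\xi_t$, and drop the subscript $t$ from $N,z,s,\ell$. Then $M_t=N+\zeta zz^\top$, where $\zeta=(\xi_t/p_t-1)/\eta$. Either $p_t=1$ and $\zeta=0$, or $p_t\ge6s/\eta^2$. In both cases,
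$$\mathbf E\zeta=0,\qquad|\zeta|\le\frac1{6s},\qquad\mathbf E|\zeta|^r\le(6s)^{1-r}\quad(r\ge2). \tag{A.1}$$
Let $\mu$ be the spectral measure of $N$ at $z$, with moments $\mu_i=z^\top N^iz$. It has mass $\ell$. Also $s=\int\Pi\,d\mu$, where $\Pi(x)=\sum_{j=0}^qx^{2j}$.

*Two facts about traces.* For even $j\ge2$, we claim that
$$\operatorname{tr}N^j\le\operatorname{tr}M_{t-1}^j-j\mu_j. \tag{A.2}$$
Let $U=-\ln(I-zz^\top)\succeq zz^\top$. Since $e^U=K_t^{1/2}K_{t-1}^{-1}K_t^{1/2}$, the matrix $M_{t-1}$ is similar to $e^UN$. For complex $y$, the Schatten $j$-norm of $e^{yU/2}Ne^{yU/2}$ depends only on $\operatorname{Re}y$. By the three-lines theorem, its $j$-th power $F(y)=\operatorname{tr}(e^{yU}N)^j$ is convex for real $y$. Therefore
$$F(1)-F(0)\ge F'(0)=j\operatorname{tr}(UN^j)\ge j\mu_j,$$
which is (A.2).

Next, expand the power of $N+\zeta zz^\top$ and rotate each word so that it starts with a marked factor $zz^\top$. This gives
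$$\operatorname{tr}M_t^j-\operatorname{tr}N^j=\sum_{r=1}^j\frac jr\,\zeta^r\sum_{i_1+\dots+i_r=j-r}\mu_{i_1}\cdots\mu_{i_r}. \tag{A.3}$$

*Item 1.* Take $j=Q$. The inner sum in (A.3) equals $\int H\,d\mu^{\otimes r}$, where $H(x_1,\dots,x_r)$ is the sum of all monomials of degree $Q-r$. Suppose $|x_1|$ is the largest of the $|x_l|$, and put $y=\max\{4,|x_1|\}$. Then
$$|H|\le y^Q\prod_{l=2}^r\ \sum_{i=0}^{Q-1}(|x_l|/y)^i\le y^Q\prod_{l=2}^r2\Pi(x_l).$$
Indeed, the geometric sum is at most $2$ if $|x_l|\le2$, and at most $Q\le4^q\le\Pi(x_l)$ otherwise. This is why degree $O(\log\log n)$ suffices.

It follows that $\int|H|\,d\mu^{\otimes r}\le r(2s)^{r-1}(\mu_Q+4^Q)$. By (A.1)–(A.3),
$$\mathbf E\operatorname{tr}M_t^Q\le\operatorname{tr}M_{t-1}^Q-Q\mu_Q+Q(\mu_Q+4^Q)\sum_{r\ge2}3^{1-r}\le\operatorname{tr}M_{t-1}^Q+Q4^Q .$$
Stop the process when $\|M_t\|$ first exceeds $8$. By Markov's inequality, this happens with probability at most $mQ2^{-Q}\le m2^{-Q/2}\le\delta$.

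*Item 2.* Let $\Phi(M)=\sum_{j=1}^q\operatorname{tr}M^{2j}/(2j)$ and $\Delta_t=\Phi(M_t)-\Phi(N_t)$. By (A.2), $\Phi(N_t)\le\Phi(M_{t-1})-(s_t-\ell_t)$. Since $\Phi\ge0$ and $M_0=0$,
$$\sum_ts_t\le\sum_t\ell_t+\sum_t\Delta_t. \tag{A.4}$$

By (A.3), $\Delta_t=\sum_{r\ge1}\zeta^r\sigma_r/r$ with $|\sigma_r|\le(\sum_{i\le2q}|\mu_i|)^r\le(2s)^r$. Here each odd moment is bounded by the average of its two neighbours. As $2s|\zeta|\le1/3$, we get
$$|\Delta_t|\le3s|\zeta|\le1/2,\qquad|\Delta_t-\zeta\sigma_1|\le3s^2\zeta^2.$$
Thus $\mathbf E\Delta_t\le s/2$ and $\mathbf E\Delta_t^2\le3s/2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain $\mathbf Ee^{\Delta_t/6}\le e^{s/8}$.

So $\exp(\sum_{i\le t}(\Delta_i/6-s_i/8))$ is a supermartingale. With probability at least $1-\delta$, we therefore have $\sum_t\Delta_t\le\frac34\sum_ts_t+6\ln(1/\delta)$. Combining this with (A.4) proves item 2.

*Item 3.* Apply the same supermartingale argument to $\mathbf Ee^{\xi_t}\le e^{2p_t}$. ∎

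## Appendix B: Details for Section 3, the Resistance Lemma

Throughout this appendix, weights lie in $[1,P]$ and every vertex meets at most $P$ edges.

Fix an edge $\{u,v\}$ with resistance $R\le1$, and let $b=\mathbf 1_u-\mathbf 1_v$. Orient the edges arbitrarily, and write $\nabla_ex$ for the drop of $x$ along $e$. A flow $f$ has *energy* $\mathcal E(f)=\sum_ef_e^2/w_e$ and *excess* $c=b-\operatorname{div}f$. Thus $\sum_ef_e\nabla_ex=(b-c)^\top x$ for all $x$. Taking $x=(L+\lambda I)^{-1}b$ and applying Cauchy–Schwarz gives
$$R^\lambda\le\mathcal E(f)+\|c\|_2^2/\lambda. \tag{B.1}$$

The plan is to compute a local flow whose excess is thinly spread, and then to certify that this excess hardly affects the resistance.

**Lemma 10 (Local flows).** *Given $S\ge1$ and $\tau\in[0,1]$, one can find in time $\mathrm{poly}(S,P,\log n)$ a flow $f$ with excess $c$ such that:*

- *(a) $\|c\|_\infty\le2/S$, $\|c\|_1\le2$, and $f$ uses at most $4SP$ edges;*
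- *(b) $\mathcal E(f)+2\tau\|f\|_1\le\mathcal E(f')+2\tau\|f'\|_1$ for every flow $f'$ whose excess $c'$ satisfies $\|c'\|_\infty\le1/(2S)$;*
- *(c) $\sum_y|c_y|\operatorname{dist}(y)\le\|f\|_1$, where $\operatorname{dist}$ is the hop distance from $\{u,v\}$ in the support of $f$;*
- *(d) if $\tau=0$ and $f^{\rm el}$ is the unit electrical flow from $u$ to $v$, then $\mathcal E(f^{\rm el}-f)\le R-\mathcal E(f)\le R-R^\lambda+4/(S\lambda)$ for every $\lambda>0$.*

*Proof.* To a vector $x$, associate the flow $f_e=w_e\operatorname{sgn}(\nabla_ex)(|\nabla_ex|-\tau)_+$ and the value
$$F(x)=2b^\top x-\sum_ew_e(|\nabla_ex|-\tau)_+^2-\frac2S\|x\|_1 .$$
The term of the edge $\{u,v\}$ alone shows that $F\le1+2\tau\le3$.

Start at $x=0$, put $\kappa=1/(2SP^2)$, and apply the following moves as long as possible:

- If $x_y\ne0$ and $\operatorname{sgn}(x_y)c_y<1/(2S)$, move $x_y$ by $\kappa$ towards $0$.
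- Otherwise, if $|c_y|>2/S$, add $\kappa\operatorname{sgn}(c_y)$ to $x_y$.

The coordinates remain multiples of $\kappa$. The smooth part of $F$ has partial derivative $2c_y$, which is $2P^2$-Lipschitz in $x_y$. Every move therefore gains at least $\kappa/S-P^2\kappa^2=\kappa/(2S)$. Hence there are at most $12S^2P^2$ moves, and each affects only one neighbourhood. At the end,
$$\|c\|_\infty\le2/S,\qquad\operatorname{sgn}(x_y)c_y\ge1/(2S)\ \text{ whenever }x_y\ne0. \tag{B.2}$$

(a) Let $Y=\{y:c_y>0\}$. By (B.2), $x\ge0$ on $Y$ and $x\le0$ outside $Y$. So no flow enters $Y$, and $c(Y)\le b(Y)\le1$. Since $c$ sums to zero, $\|c\|_1\le2$. By (B.2) again, $x$ has at most $4S$ nonzero entries.

(b) By (B.2), $c^\top x\ge\|x\|_1/(2S)\ge c'^\top x$. Also $|\nabla_ex|\le|f_e|/w_e+\tau$, with equality when $f_e\ne0$. Hence
$$\mathcal E(f)+\tau\|f\|_1=(b-c)^\top x\le\sum_ef'_e\nabla_ex\le\tfrac12\mathcal E(f)+\tfrac12\mathcal E(f')+\tau\|f'\|_1 .$$

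(c) The flow runs strictly downhill in $x$, so it decomposes into paths from sources to sinks. A path ending at a vertex of positive excess starts at a source with $x>0$. That source has positive excess, so it must be $u$. Likewise, a path starting at a vertex of negative excess ends at $v$. Thus each $y\notin\{u,v\}$ is joined to $\{u,v\}$ by its own paths, of total value $|c_y|$.

(d) For $\tau=0$, we have $b^\top x\ge(b-c)^\top x=\mathcal E(f)$. So $\mathcal E(f^{\rm el}-f)=R-2b^\top x+\mathcal E(f)\le R-\mathcal E(f)$. The second inequality follows from (B.1) and $\|c\|_2^2\le4/S$. ∎

The next lemma shows that $R_t^\lambda$ is close to $R_t$ for most arrivals, even after a few edges are removed.

**Lemma 11.** *For every stream and every $\lambda>0$,*
$$\sum_t(R_t-R_t^\lambda)\le2n\sqrt\lambda+\lambda n\log_2n. \tag{B.3}$$
*If $\tilde R_t^\lambda$ refers to the stream with a set $X$ of edges removed, then*
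$$\sum_{e_t\notin X}(\tilde R_t^\lambda-R_t^\lambda)\le|X|\ln(1+2P/\lambda). \tag{B.4}$$

*Proof.* We use $w_t\ge1$, and $y'-y\le\ln\frac{1-y}{1-y'}$ for $0\le y\le y'<1$.

For (B.3), let $F$ be the forest of edges that are bridges on arrival. Suppose $e_t\in F$ joins two components, the smaller of which has $n_t$ vertices. Then $R_t=1/w_t$ and $b_t^\top(L_{t-1}+\lambda I)^{-1}b_t\ge1/(\lambda n_t)$. The Sherman–Morrison formula gives $R_t-R_t^\lambda\le\lambda n_t$. Finally, $\sum n_t\le n\log_2n$.

For the other edges, insert all of $F$ at the start. Future edges of $F$ lie on no cycle of $G_t\cup F$. So this leaves $R_t$ unchanged and can only decrease $R_t^\lambda$. Consider $\Psi=\sum_\mu\ln(1+\lambda/\mu)\ge0$, summed over the nonzero Laplacian eigenvalues $\mu$. By the determinant formulas of Section 2, inserting $e_t\notin F$ decreases $\Psi$ by at least $R_t-R_t^\lambda$.

It remains to bound $\Psi(F)$, and for this we may assume unit weights. By the matrix-forest theorem, the coefficient of $\lambda^{j+1}$ in $\det(L+\lambda I)$ counts rooted spanning forests with $j+1$ trees. For a tree on $N$ vertices, this gives
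$$e^{\Psi}=\frac{\det(L+\lambda I)}{\lambda N}\le\sum_j\frac1N\binom{N-1}j\binom N{j+1}\lambda^j\le\sum_j\binom{N-1}j^2\lambda^j\le(1+\sqrt\lambda)^{2N}.$$
Hence $\Psi(F)\le2n\sqrt\lambda$, which proves (B.3).

For (B.4), each term is at most the increment of $\ln\det(I+L/\lambda)$ in the reduced stream minus its increment in the full stream. The final value for the reduced stream is at most that for the full stream. So the sum is at most the total increment caused by the edges of $X$, and each of them contributes at most $\ln(1+2P/\lambda)$. ∎

**Proof of Lemma 8.** Let $Z=\lceil C\alpha P^2\nu^{-1}\log n\rceil$ for a large constant $C$, and set
$$S=Z^{100},\qquad\tau=Z^{-42},\qquad h=Z^{94}.$$

*Initialisation.* Give every vertex a list of $k_0=\Theta(\log(nZ))\le Z/4$ independent uniform *slots* from a set of $g=Z^{101}$ slots. The probability that, for some $j\le g/2$, the lists of $j$ vertices fit inside $j$ slots is at most $\sum_{j\ge1}(ng2^{-k_0})^j$. By Hall's theorem, with high probability every set of at most $g/2$ vertices can be assigned distinct slots from its lists. Assume this event. Everything that follows is deterministic.

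For each ordered pair of slots, create an $h$-bundle on the vertices whose lists contain either slot. Each vertex belongs to at most $2gk_0$ bundles. All bundles together therefore accept at most
$$4hgk_0n\le Z^{196}n \tag{B.5}$$
pairs. Every edge of the stream has a *load*, initially $0$.

*Processing $e_t$.*

1. Apply Lemma 10 with parameters $(S,0)$ in $G_t$, obtaining $f^\circ$. Apply it with parameters $(S,\tau)$ in $G_t$ minus the edges retired so far, obtaining $f$ with excess $c$. Put $\omega=\|c\|_1/2\le1$.
2. If $\omega\le1/Z$, go to step 5. Otherwise give each pair $(y,y')$ with $c_y>0>c_{y'}$ the *mass* $\pi_{yy'}=c_y|c_{y'}|/\omega\le4Z^{-199}$.
3. Assign distinct slots to the at most $8SP+2\le g/2$ vertices with nonzero excess. Call a pair from step 2 *near* if both its vertices have $\operatorname{dist}\le Z^{43}$. Offer each near pair to the bundle indexed by its two slots. Distinct pairs go to distinct bundles.
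4. For each accepted pair, choose a shortest path joining it in $\operatorname{supp}f\cup\{e_t\}$, and add $1$ to the load of each edge on the path. Then *retire* all edges whose load is at least $Z^{242}$.
5. Return $\mathcal E(f^\circ)$ if the pairs just accepted have total mass at most $1/Z$ and $\mathcal E(f)\le\mathcal E(f^\circ)+4/Z$. Otherwise abstain.

There are at most $nP$ arrivals, so the total time is $n\,\mathrm{poly}(Z)$.

Each chosen path has at most $3Z^{43}$ edges. One arrival adds at most $g^2=Z^{202}$ to any load, so loads never exceed $2Z^{242}$. By (B.5), the set $X$ of edges that are ever retired satisfies
$$|X|\le3n/Z^3. \tag{B.6}$$

*Returned values are correct.* Suppose a value is returned, and let $\psi=L_t^+b_t$. Then $\psi^\top L_t\psi=R_t\le1$. By the maximum principle, $\psi$ varies by at most $1$ on the component of $e_t$. We claim that
$$|c^\top\psi|\le3/Z. \tag{B.7}$$
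This is immediate if $\omega\le1/Z$. Otherwise $c^\top\psi=\sum\pi_{yy'}(\psi_y-\psi_{y'})$, and there are three kinds of pairs.

- *Pairs that are not near.* Comparing $f$ with the unit flow on $e_t$ in Lemma 10(b) gives $\|f\|_1\le1/\tau=Z^{42}$. By Lemma 10(c), these pairs have total mass at most $1/Z$.
- *Accepted pairs.* They have total mass at most $1/Z$ by step 5.
- *Rejected pairs.* Cauchy–Schwarz along the chosen paths, together with the load bound, gives
$$\sum_{\text{all stored pairs}}(\psi_y-\psi_{y'})^2\le3Z^{43}\cdot2Z^{242}\cdot\psi^\top L_t\psi\le6Z^{285}.$$
A rejected pair is joined by $h$ edge-disjoint paths of length at most $\alpha\le Z$ in its bundle. Its squared difference is thus at most $Z/h$ times the sum over that bundle. The bundles are distinct, so the rejected pairs satisfy $\sum(\psi_y-\psi_{y'})^2\le6Z^{192}$. Since $\sum\pi_{yy'}^2\le4Z^{-199}$, they contribute at most $\sqrt{24Z^{-7}}\le1/Z$.

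This proves (B.7). Consequently,
$$R_t=\sum_ef_e\nabla_e\psi+c^\top\psi\le\tfrac12\mathcal E(f)+\tfrac12R_t+3/Z .$$
With step 5 and Lemma 10(d), we obtain $\mathcal E(f^\circ)\le R_t\le\mathcal E(f^\circ)+10/Z$. Since $R_t\ge1/P^2$, the relative error is at most $\nu$.

*Abstentions are rare.* Fix the completed stream and its set $X$. Let tildes refer to the stream with all of $X$ removed from the outset, and put $\lambda=Z^{-50}$. Call $t$ *good* if $e_t\notin X$, the mass accepted at time $t$ is at most $1/Z$, and
$$\tilde R_t-\tilde R_t^\lambda\le Z^{-22},\qquad\tilde R_t^\lambda-R_t^\lambda\le1/Z .$$
By (B.5), the total mass ever accepted is at most $4n/Z^3$. Combine this with (B.6), with (B.3) for the reduced stream, and with (B.4). The number of times that are not good is at most
$$\frac{3n}{Z^3}+\frac{4n}{Z^2}+\frac{3n}{Z^3}+\frac{3n\ln(1+2Z^{51})}{Z^2}\le\nu n .$$

It remains to show that the algorithm answers at a good time $t$. For the analysis only, apply Lemma 10 in $G_t-X$ with parameters $(Z^{75},0)$ and $(4S,0)$, obtaining flows $f_0$ and $f_1$. By (d), each has energy at most $\tilde R_t\le1$, and differs from the electrical flow by a flow of energy at most $2Z^{-22}$. Hence $\mathcal E(f_1-f_0)\le8Z^{-22}$. Cauchy–Schwarz and the support bounds in (a) give
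$$\|f_1\|_1\le\|f_0\|_1+\|f_1-f_0\|_1\le\sqrt{4Z^{75}P^2}+\sqrt{20SP^2\cdot8Z^{-22}}\le Z^{41}.$$

The flow $f_1$ avoids all retired edges, and its excess is at most $1/(2S)$ in absolute value at every vertex. Lemma 10(b) therefore gives $\mathcal E(f)\le\tilde R_t+2/Z$. Lemma 10(d) gives $\mathcal E(f^\circ)\ge R_t^\lambda-4Z^{-50}$. Since $t$ is good,
$$\mathcal E(f)-\mathcal E(f^\circ)\le2/Z+Z^{-22}+1/Z+4Z^{-50}\le4/Z,$$
so the algorithm does not abstain. ∎
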